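# Telling Abrupt Changes from Unknown Local Fluctuations: the Exact Boundary and the Exact Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drifting or autocorrelated noise can imitate a change in mean, and its law is rarely known. We determine how much evidence for a change remains when false positives must be controlled under every Gaussian noise process with stationary increments. Suppose that a change of size $\delta$ follows $N$ observations with no change, and that the noise increments have a regular spectral density $f$. As $\alpha\to0$, with $\log N$ small relative to $\log(1/\alpha)$, the boundary for detection at level $\alpha$ with delay $o(N)$ is
$$\frac N2\int_0^1\log\Big(1+\frac{\delta^2}{Nf(\omega)}\Big)\,d\omega=\log\frac1\alpha .$$
The least favourable noise is the true noise plus a random walk. When the true noise is a random walk plus an AR(1) process, we also find the exact boundary for each delay of order $o(N)$. A single procedure, given only $\alpha$, attains all these boundaries. For independent noise of variance $\sigma^2$, the classical optimal delay is multiplied by $\operatorname{artanh}(\varrho)/\varrho$, where $\varrho=2\sigma\log(1/\alpha)/(|\delta|\sqrt N)$, and it is of order $\log^2(1/\alpha)$ once $\varrho>1$. The procedure rests on a tail bound for Student's statistic that holds for all stationary Gaussian sequences.

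## 1 Introduction

Methods for detecting changes in mean give many false positives when the mean drifts or the noise is autocorrelated. Romano, Rigaill, Runge and Fearnhead (2022) address this by modelling the drift as a random walk and the noise as an AR(1) process. They identify the most powerful projection of the data under this model, and prove that their algorithm, DeCAFS, is consistent. Their theory needs either the true parameters, or a penalty inflated by a bound on how wrong the assumed covariance is. An analyst has neither, and a larger random-walk variance is always a competing explanation for an apparent change. This leaves open the question behind their model: when can an abrupt change be told apart from fluctuations whose law is unknown?

For independent noise the limits of detection are well understood. A change of size $\delta$, at distance $N$ from its neighbours in a series of length $n$, can be found once $\delta^2N/\sigma^2$ is of order $\log n$ (Wang et al., 2020; Verzelen et al., 2023). Online, the optimal delay is $2\sigma^2\log(1/\alpha)/\delta^2$ (Lorden, 1971; Lai, 1998). A pre-change period of about the same order suffices to attain this rate (Yu et al., 2023). For a known spectral density $f$, the detection boundary for sparse shifts is governed by $\int1/f$ (Hall and Jin, 2010).

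For unknown dependence, existing methods fit an autoregression (Chakar et al., 2017; Cho and Fryzlewicz, 2024; Fryzlewicz, 2024), estimate a long-run variance (Dette et al., 2020), self-normalise (Shao and Zhang, 2010), or combine tests for stationary and integrated noise (Harvey et al., 2010). Fan et al. (2026) show empirically that online detection deteriorates when the period available for learning the noise is short. These works do not determine how much loss is unavoidable.

We find this loss, with its exact constant. It is large even if the noise happens to be independent. A procedure that guards against dependence then needs $\delta^2N/\sigma^2$ to exceed $4\log^2(1/\alpha)$ to detect a change promptly, so the usual logarithm is squared. In general, the known-noise information $\frac12\delta^2\int1/f$ is replaced by the integral in the abstract. Our lower bound for this boundary uses just one competing explanation, an added random walk. Thus, for prompt detection, guarding against all Gaussian noise with stationary increments costs no more than guarding against the random walk in the DeCAFS model.

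Our test filters the data and compares the latest output with the earlier ones using Student's statistic. We show that, whatever the autocorrelation, this statistic obeys a tail bound with the same exponent as for independent data. An analogous robustness result, for independent data with unequal variances, is due to Bakirov and Székely (2006). The best filter turns out to be the feed-forward part of a decision-feedback equaliser, and its link with the integral above is classical in communication theory (Salz, 1973; Cioffi et al., 1995). The similarity between breaks and random walks is also familiar (e.g. Elliott and Müller, 2006). To our knowledge the tail bound, the matching lower bounds and the resulting boundaries are new.

Section 2 gives the model and the tail bound. Section 3 chooses the filter for a given noise spectrum, and Section 4 removes the need to know that spectrum. The main results are in Section 5. Section 6 applies them to online detection and to multiple changes, and Section 7 discusses their limits. All proofs are in the Supplementary Material.

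## 2 Modelling and Testing for Abrupt Changes

### 2.1 Model

The level of the series $y_t$ is unknown, so we work with the differences $d_t=y_t-y_{t-1}$. Call a window of consecutive differences *quiet* if it is a mean-zero Gaussian vector with a Toeplitz covariance matrix. Nothing else is assumed of this matrix. Thus $y$ may have a unit root, long memory, or periodic components with Gaussian coefficients. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every quiet law.

We measure power on a window of $M=N+D+1$ differences that contains one change:
$$d_t=x_t+\delta\,\mathbb 1_{t=0},\qquad t=-N,\dots,D. \tag{1}$$
Here $x$ is a mean-zero stationary Gaussian sequence with $\operatorname{Cov}(x_0,x_h)=\int_0^1\cos(\pi h\omega)f(\omega)\,d\omega$, and $f>0$ almost everywhere. Denote this law by $\mathbb Q$. Online, $D$ is the detection delay. Offline, $N$ and $D$ measure the distances to the neighbouring changes.

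Write $\Gamma_M(f)$ for the covariance matrix of $M$ consecutive values of $x$, and $\preceq$ for the positive semi-definite order. For a sequence $w$ let $\hat w(\omega)=\sum_jw_je^{i\pi j\omega}$. Integrals without limits are over $\omega\in(0,1)$.

In the model of Romano et al. (2022) the noise is the sum of a random walk with step variance $\sigma_\eta^2$ and an AR(1) process with parameter $0\le\phi<1$ and innovation variance $\sigma_\nu^2$. With $z=e^{i\pi\omega}$, this gives
$$f=\sigma_\eta^2+\sigma_\nu^2\frac{|1-z|^2}{|1-\phi z|^2}=\sigma^2|\psi(z)|^2,\qquad \psi(z)=\frac{1-\theta z}{1-\phi z}, \tag{2}$$
for some $\sigma>0$ and $\theta\in[\phi,1]$. The range of $\theta$ follows because $\theta/(1+\theta^2)$ is a weighted average of $\phi/(1+\phi^2)$ and $1/2$. Independent noise is the case $\phi=0$, $\theta=1$.

We will have optimal power over a much larger class. For an integer $A\ge2$, let $\mathcal R_A$ be the set of positive functions on $(0,1]$ such that
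$$t^{-A}\le\frac{f(\omega/t)}{f(\omega)}\le\min\{t^A,\,At^{1-1/A}\}\qquad\text{for all }t\ge1,\ \omega\in(0,1]. \tag{3}$$
These classes increase with $A$, and are closed under sums and scaling. Every density (2) lies in $\mathcal R_2$, since $f$ is non-decreasing and $f/\omega^2$ is non-increasing. Any fractionally integrated ARMA noise with memory parameter below $3/2$, and with no ARMA roots on the unit circle, has $f$ in some $\mathcal R_A$. Condition (3) plays no part in the control of false positives.

### 2.2 A Studentised Projection

Take a filter $w=(w_j)_{-F\le j\le P}$ that looks $P<N$ steps into the past and $F\le D$ steps into the future. Put $m=N-P$ and
$$z_t=\sum_jw_jd_{t-j},\qquad W=\frac m2\log\Big(1+\frac{z_0^2}{\sum_{t=1}^mz_{-t}^2}\Big), \tag{4}$$
with $0/0=0$. If the window is quiet then $(z_{-m},\dots,z_0)$ has a Toeplitz covariance matrix. The following result shows that this is enough to calibrate $W$.

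**Theorem 1.** *Let $(z_{-m},\dots,z_0)$ be any mean-zero Gaussian vector with a Toeplitz covariance matrix. For all $m\ge1$ and $s\ge1/2$,*
$$\Pr(W>s)\le\varpi(s):=\sqrt{2es}\,e^{-s}.$$

Setting $\varpi(s)=1$ for $s<1/2$, it follows that $\varpi(W)$ is a valid p-value under every quiet law. No effective sample size appears in the bound. Strong dependence makes a small denominator in (4) more likely, but it also makes $z_0$ more predictable from its past. The proof shows that the second effect compensates for the first.

## 3 Choosing the Projection

Let $g=Nf/\delta^2$. Under (1) the mean of $z_t$ is $\delta w_t$, so the change affects the denominator of (4) as well as the numerator. The expected denominator is at most $\delta^2J_g(w)$, where
$$J_g(w)=\int|\hat w|^2g+\sum_{j<0}w_j^2 .$$
This suggests using the filter that attains
$$R_{P,F}(g)=\max\Big\{\frac{w_0^2}{J_g(w)}:\ w\ne0\text{ supported on }[-F,P]\Big\}. \tag{5}$$
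Without the second term in $J_g$, this would be the optimal projection of Romano et al. (2022, Proposition 5). The second term penalises any response to the change before time zero.

Our first proposition is a finite-length version of the formula of Salz (1973).

**Proposition 1.** *Fix $A$. Consider a sequence of densities $g\in\mathcal R_A$ and integers $L$, and put $C=\int\log(1+1/g)$. If $L\to\infty$ and $LC\to\infty$, then*
$$\log\{1+R_{L,L}(g)\}\ge(1-o(1))\,C .$$

The second shows that the ratio (5) is realised by the statistic. It needs no regularity of the spectrum.

**Proposition 2.** *Consider a sequence of problems with $N\to\infty$, $P=o(N)$ and $F\le D$. Let $g$ be any spectral densities such that $\Gamma_M(Nf/\delta^2)\preceq\Gamma_M(g)$ and $NR_{P,F}(g)\to\infty$. Then there is $P'=o(N)$ such that, under $\mathbb Q$, the filter attaining $R_{P',F}(g)$ gives*
$$W\ge(1-o_p(1))\,\frac N2\log\{1+R_{P,F}(g)\}.$$

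## 4 Adapting to Unknown Noise

We do not know $g$, so we try a collection of candidates. Fix $M$ and $A$, and let $\omega_*=(2AM)^{-A(A+3)}$. Choose a finite subset $\mathcal G_{A,M}$ of $\{g\in\mathcal R_A:g(1)=1\}$ that approximates every member of this class to within a factor $e^{1/A}$ on $[\omega_*,1]$. By (3), $\log g$ is an $A$-Lipschitz function of $\log\omega$. The usual covering bound for Lipschitz functions therefore allows $|\mathcal G_{A,M}|\le(2M)^{c_A}$. Here and below $c_A$ denotes a constant depending only on $A$.

A *candidate* consists of:

- integers $A\ge2$ and $i\in\mathbb Z$, and a shape $g_0\in\mathcal G_{A,M}$;
- a direction of time and a putative change position in the window;
- lengths $0\le P,F<M$ for which (4) is defined at that position.

Its statistic is (4), computed with the filter attaining $R_{P,F}(e^{i/A}g_0)$. Define
$$\mathsf p=\inf_{\text{candidates}}\ 2^A(1+|i|)^2\cdot4M^3\,|\mathcal G_{A,M}|\cdot\varpi(W). \tag{6}$$
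The reciprocals of the multipliers in (6) sum to less than one. By Theorem 1, rejecting when $\mathsf p\le\alpha$ is a test of level $\alpha$, for every $M$ and $\alpha$.

To study its power, put $\ell=\log(1/\alpha)$ and fix $\epsilon\in(0,1)$. We consider sequences of problems in which $f$, $\delta$, $N$, $D$ and $\alpha$ may all vary, subject to the following conditions.

- **(C1)** $\ell\to\infty$, $N\to\infty$ and $\log M=o(\ell)$.
- **(C2)** $f\in\mathcal R_A$ for a fixed $A$, which need not be known.

Condition (C1) covers the classical regime in which $f$ and $\delta$ are fixed and $N$ grows like a power of $\ell$.

**Proposition 3.** *Assume (C1) and (C2). If, for some $P=o(N)$ and $F\le D$,*
$$\frac N2\log\{1+R_{P,F}(Nf/\delta^2)\}\ge(1+\epsilon)\ell,$$
*then $\mathbb Q(\mathsf p\le\alpha)\to1$.*

## 5 Theoretical Properties

We say that the change is *detected* if $\mathbb Q(\mathsf p\le\alpha)\to1$. We say that it is *undetectable* if every sequence of level-$\alpha$ tests has power tending to zero. This includes tests built with knowledge of $f$, $\delta$ and the position of the change. Define
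$$\mathcal K(N)=\frac N2\int\log\Big(1+\frac{\delta^2}{Nf}\Big).$$

**Theorem 2.** *Assume (C1).*

*(i) For any $f$, if $\mathcal K(N+D+1)\le(1-\epsilon)\ell$ then the change is undetectable. This remains true if the level is required under only one law: the true noise plus an independent random walk with step variance $\delta^2/M$.*

*(ii) Assume also (C2), $D\to\infty$ and $D\ell/N\to\infty$. If $\mathcal K(N)\ge(1+\epsilon)\ell$ then the change is detected.*

*The roles of $N$ and $D$ may be exchanged throughout.*

We have $\mathcal K(N)\le\mathcal K(M)\le(M/N)\mathcal K(N)$. So the two parts match when $D=o(N)$, and $\mathcal K(N)=\ell$ is the exact boundary for detection with delay $o(N)$. When $N$ and $D$ are comparable, the two parts differ asymptotically by at most a factor of two in the segment length.

As $N\to\infty$ with $\delta$ and $f$ fixed, $\mathcal K(N)$ increases to $\frac12\delta^2\int1/f$. This is half the limiting non-centrality parameter of the best test for known noise. Frequencies at which $f\gg\delta^2/N$ keep their information. The others lose much of it, because there the change is masked by a random walk with the same total squared increment.

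For independent noise of variance $\sigma^2$,
$$\mathcal K(N)=N\operatorname{arsinh}\Big(\frac{|\delta|}{2\sigma\sqrt N}\Big)\sim\frac{|\delta|\sqrt N}{2\sigma}\qquad\text{when }\frac{\delta^2}{\sigma^2N}\to0. \tag{7}$$
The boundary is then $\delta^2N=4\sigma^2\ell^2$. It involves the longer of the two adjacent segments, whereas the boundary for known noise is governed by the shorter.

We next allow $D$ to be as small as we like. For the model (2), write $1/\psi(z)=\sum_ja_jz^j$, so that $a_0=1$ and $a_j=(\theta-\phi)\theta^{j-1}$ for $j\ge1$. Put $\gamma=|\delta|/(\sigma\sqrt N)$. Let $S_D$ be the lower-triangular Toeplitz matrix with first column $\gamma(a_0,\dots,a_D)^T$, and define
$$\Lambda_D=\frac{\det(I+S_D^TS_D)}{\det(I+S_{D-1}^TS_{D-1})},\qquad\mathcal K(N,D)=\frac N2\log\Lambda_D ,$$
where the denominator is one if $D=0$.

**Theorem 3.** *Assume (C1) and $D=o(N)$. Let $f$ be given by (2), with parameters that may vary arbitrarily along the sequence.*

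*(i) If $\mathcal K(N,D)\le(1-\epsilon)\ell$ then the change is undetectable.*

*(ii) If $\mathcal K(N,D)\ge(1+\epsilon)\ell$ then the change is detected.*

The bounds agree because $\Lambda_D$ solves two different problems. Writing $S=S_D$ and indexing vectors by $0,\dots,D$,
$$1+\max_{v\ne0}\frac{(S^Tv)_0^2}{\|v\|^2+\sum_{k\ge1}(S^Tv)_k^2}=\Lambda_D=\min_{B:\,B_0=1}\big(\|B\|^2+\|SB\|^2\big). \tag{8}$$
On the left we choose the filter that best reveals the change. On the right we choose the autoregressive polynomial that best explains it away.

For independent noise, define $\kappa>0$ by $2\cosh\kappa=2+\gamma^2$. Then
$$\Lambda_D=\frac{\cosh\{\kappa(D+3/2)\}}{\cosh\{\kappa(D+1/2)\}}. \tag{9}$$
If $\gamma\to0$ and $D\to\infty$, this gives
$$\mathcal K(N,D)\sim\frac{|\delta|\sqrt N}{2\sigma}\tanh\Big(\frac{|\delta|D}{\sigma\sqrt N}\Big). \tag{10}$$
Evidence first accumulates at the classical rate of $\delta^2/(2\sigma^2)$ per observation, and then levels off at (7).

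## 6 Online Detection and Multiple Changes

Call a stopping rule *valid* if its probability of ever stopping is at most $\alpha$ whenever $d_1,d_2,\dots$ is a mean-zero stationary Gaussian sequence. By a union bound, the rule
$$T=\min\Big\{t:\ \mathsf p(d_{1:t})\le\frac{\alpha}{t(t+1)}\Big\}$$
is valid. Theorems 2 and 3 apply to it with a change at time $\tau=N+1$, and their lower bounds apply to all valid rules. For independent noise the conclusion is explicit.

**Corollary 1.** *Let the noise in $y$ be independent $\mathcal N(0,\sigma^2)$, with $\sigma$ and $\delta\neq0$ fixed. Let $\alpha\to0$ with $\log N=o(\ell)$ and $2\sigma\ell/(|\delta|\sqrt N)\to\varrho\in[0,\infty)$.*

*(i) Suppose $\varrho<1$, and put*
$$D^*=\frac{2\sigma^2\ell}{\delta^2}\cdot\frac{\operatorname{artanh}\varrho}{\varrho},$$
*where the last factor is one if $\varrho=0$. Then $(T-\tau)/D^*\to1$ in probability. Every valid rule stops by time $\tau+(1-\epsilon)D^*$ with probability tending to zero.*

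*(ii) Suppose $\varrho>1$. With probability tending to one, every valid rule has delay at least $(1-\varrho^{-2}-\epsilon)\,4\sigma^2\ell^2/\delta^2$, and $T$ has delay at most $(1+\epsilon)\,4\sigma^2\ell^2/\delta^2$.*

So Lorden's delay is attainable exactly when $\varrho=0$, that is, when the pre-change period is of larger order than $\ell^2$.

For a series of $n$ differences with any number of changes, we report intervals of significance, as in Fryzlewicz (2024). Fix $\alpha$, and report each interval for which $\mathsf p\le\alpha/\{nM(M+1)\}$, where $M$ is its length. Call a procedure *honest* if, whatever the law of the series, it reports a quiet interval with probability at most $\alpha$. The noise may have a different law in different parts of the series.

**Corollary 2.** *This procedure is honest. Now let $n\to\infty$ and take $\ell=\log n$ in the conditions above.*

*(i) A window with law (1) that meets the conditions of Theorem 2(ii) or Theorem 3(ii) is reported with probability tending to one.*

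*(ii) Suppose the conditions of Theorem 2(i) or Theorem 3(i) hold. For any honest procedure there is a Gaussian series containing a window with law (1), such that the procedure reports an interval within that window with probability at most $\alpha+o(1)$.*

In particular, consider a change of fixed size in locally independent noise, with $D\to\infty$ and $D=o(N)$. Its exact boundary is
$$|\delta|\sqrt N\,\tanh\Big(\frac{|\delta|D}{\sigma\sqrt N}\Big)=2\sigma\log n .$$

## 7 Discussion

Theorem 1 applies to any filter chosen in advance. It therefore calibrates the DeCAFS projection at any fixed parameter values, without a bound on the error in the assumed covariance. The collection of candidates in (6) is designed for the proofs, and we make no claim about its computational cost or its power in short series. Any sub-collection gives a valid test.

Some distributional assumption is needed for results of this kind. Adding to $x$ a spike train of height $\delta$ and period $M$, with uniform phase and random sign, gives a mean-zero stationary sequence. A test that is valid for this sequence has power at most $2M\alpha$ under (1).

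The lower bound in Corollary 2 uses the freedom of the noise law to vary along the series. It does not apply if the analyst may pool distant segments to learn a common law. We have also not determined the exact constant when $N$ and $D$ are comparable, or the boundary for unknown $f$ and change position when $\log N$ is of the same order as $\ell$.

# Supplementary Material

We repeatedly use that, for $x\ge0$, $\log(1+cx)\ge c\log(1+x)$ when $0\le c\le1$, with the reverse inequality when $c\ge1$.

## A Proof of Theorem 1

We may assume $s>1/2$ and $\operatorname{Var}(z_0)>0$. Put $r=e^{2s/m}-1$ and $V=\sum_{t=1}^mz_{-t}^2$. The event $W>s$ is the event $z_0^2>rV$.

For $\lambda\ge0$ let $\tilde z_t=\sqrt\lambda\,z_t+\xi_t$, where the $\xi_t$ are standard Gaussian and independent of each other and of $z$. The covariance matrix of $\tilde z$ is Toeplitz. Let $T_j$ be the covariance matrix of any $j$ consecutive entries, with $\det T_0=1$, and let
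$$v_j=\operatorname{Var}(\tilde z_0\mid\tilde z_{-1},\dots,\tilde z_{-j})=\frac{\det T_{j+1}}{\det T_j}.$$
As $v_j$ is non-increasing in $j$,
$$\det T_m=v_0v_1\cdots v_{m-1}\ge v_m^m. \tag{11}$$

We have $\mathrm E\,e^{-\lambda V/2}=(\det T_m)^{-1/2}$. Weighting the law of $z$ by $e^{-\lambda V/2}$ and normalising is the same as conditioning on $\tilde z_{-1}=\dots=\tilde z_{-m}=0$. Under this conditional law, $\sqrt\lambda\,z_0\sim\mathcal N(0,v_m-1)$. Hence, whenever $v_m<1+r$,
$$\Pr(z_0^2>rV)\le\mathrm E\exp\Big\{\frac\lambda2\Big(\frac{z_0^2}r-V\Big)\Big\}=(\det T_m)^{-1/2}\Big(\frac r{1+r-v_m}\Big)^{1/2}. \tag{12}$$

Let $v^*=(1+r)e^{-1/m}$, which lies in $(1,1+r)$. The quantity $v_m$ is continuous in $\lambda$ and equals one at $\lambda=0$. If $v_m=v^*$ for some $\lambda$, then (11) and (12) give the bound
$$e^{1/2-s}\Big(\frac{1-e^{-2s/m}}{1-e^{-1/m}}\Big)^{1/2}\le\sqrt{2es}\,e^{-s},$$
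using the concavity of $1-e^{-x}$ and $2s>1$. Otherwise $v_m<v^*$ for all $\lambda$. The last factor of (12) is then bounded, while $\det T_m\to\infty$ as $\lambda\to\infty$, so the probability is zero. $\square$

## B Proof of Proposition 1

Write $\Gamma=\Gamma_L(g)$, and let $G_i=\Gamma+\sum_{j>i}e_je_j^T$ for $i=0,\dots,L$, where $e_1,\dots,e_L$ are the coordinate vectors. By the matrix determinant lemma,
$$\frac{\det G_{i-1}}{\det G_i}=1+e_i^TG_i^{-1}e_i=1+\max_{v\ne0}\frac{v_i^2}{v^TG_iv}=1+R_{i-1,L-i}(g),$$
where the last step sets $w_j=v_{i-j}$. Each of these ratios is at most $1+R_{L,L}(g)$. Multiplying them gives
$$L\log\{1+R_{L,L}(g)\}\ge\operatorname{tr}h(\Gamma),\qquad h(\lambda)=\log(1+1/\lambda). \tag{13}$$

Choose integers $H\to\infty$ with $H=o(L)$ and $HC\to\infty$. Let $\chi$ be the $A$-fold convolution of the indicator of $H$ consecutive integers, scaled to have unit Euclidean norm. The Jackson kernel $k=|\hat\chi|^2/2$ is a probability density on $[-1,1]$, and $k(v)\le c_AH(H|v|)^{-2A}$.

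Consider the unit vectors $u_{s,\omega}(t)=\chi_{t-s}e^{i\pi\omega t}$, for those shifts $s$ that fit inside $\{1,\dots,L\}$. There are at least $L-AH$ such shifts. Extend $g$ to be even and of period two. Then
$$\sum_s\frac12\int_{-1}^1u_{s,\omega}u_{s,\omega}^*\,d\omega\preceq I,\qquad u_{s,\omega}^*\Gamma u_{s,\omega}=(g*k)(\omega).$$
Since $h$ is positive and convex, Jensen's inequality gives
$$\operatorname{tr}h(\Gamma)\ge(L-AH)\int h(g*k). \tag{14}$$

Choose $\omega_0\to0$ with $H\omega_0\to\infty$ and $\omega_0=o(C)$. Fix $\eta\in(0,1)$ and take $\omega\in[\omega_0,1]$. By (3), the range $|v|\le\eta\omega$ contributes at most $(1-\eta)^{-A}g(\omega)$ to $(g*k)(\omega)$. Also by (3), for $t\ge1$,
$$\int_{|v|\le\min(t\omega,1)}g(\omega-v)\,dv\le c_At^{A+1}\omega\,g(\omega).$$
Apply this to the range $\eta\omega<|v|\le\omega$ and to the dyadic ranges beyond it, together with the bound on $k$. Since $2A>A+1$, their total contribution is at most $c_A\eta^{-2A}(H\omega)^{1-2A}g(\omega)$. As $\eta$ is arbitrary, $g*k\le(1+o(1))g$ uniformly on $[\omega_0,1]$. Hence $h(g*k)\ge(1-o(1))h(g)$ there.

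Finally, (3) gives $h(g(\eta\omega))\le h(g(\omega))+A\log(1/\eta)$. Once $\omega_0\le\eta$, a change of variable gives
$$\int_0^{\omega_0}h(g)\le\eta C+A\omega_0\log(1/\eta).$$
This integral is therefore $o(C)$. Thus $\int h(g*k)\ge(1-o(1))C$, and the result follows from (13) and (14). $\square$

## C Proof of Proposition 2

The statistic is unchanged by rescaling the data or the filter, so take $\delta=\sqrt N$ and $w_0=1$. Write $R=R_{P,F}(g)$, $J=J_g(w)$ and $V=\sum_{t=1}^mz_{-t}^2$.

For any $P'\ge P$ the optimal filter has $J\le1/R$. So $\operatorname{Var}(z_0)\le J=o(N)$, which gives $z_0^2=N(1+o_p(1))$. Also $\mathrm EV\le NJ$. It is enough to find $P'\ge P$, with $P'=o(N)$, for which
$$V\le(1+o_p(1))\,N/R. \tag{15}$$

Choose integers $H,k\to\infty$ with $HR\to\infty$ and $kH=o(N)$. Put $R^{(i)}=R_{P+iH,F}(g)$. If $R^{(k)}\ge kR$, take $P'=P+kH$. Then $\mathrm EV\le N/(kR)$, and Markov's inequality gives (15).

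Otherwise $R^{(i+1)}\le k^{1/k}R^{(i)}$ for some $i<k$. Take $P'=P+iH$, so that $J=1/R^{(i)}$. We show that the output of this filter is only weakly autocorrelated, because otherwise a longer filter would do better.

Let $w^-$ be the restriction of $w$ to negative lags, and put $\tilde g=|\hat w|^2g+|\hat w^-|^2$. This spectral density has integral $J$. Let $\rho_j$ be its autocorrelations, and put $\bar\rho=H^{-1}\sum_{j=1}^H\rho_j^2$. Define a filter $c$ by $c_0=1$ and $c_j=-\rho_j/H$ for $1\le j\le H$.

The convolution $c*w$ is supported on $[-F,P'+H]$, and it agrees with $c*w^-$ at negative lags. Therefore
$$J_g(c*w)\le\int|\hat c|^2\tilde g\le J\Big\{1-2\bar\rho+\Big(\frac1H\sum_{j=1}^H|\rho_j|\Big)^2\Big\}\le J(1-\bar\rho).$$
Since $\|w^-\|^2\le J\le1/R$, we also have $(c*w)_0\ge1-(HR)^{-1/2}$. By the definition of $R^{(i+1)}$,
$$\{1-(HR)^{-1/2}\}^2\le R^{(i+1)}J_g(c*w)\le k^{1/k}(1-\bar\rho).$$
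Hence $\bar\rho\to0$.

The covariance matrix $\Sigma$ of $(z_{-m},\dots,z_{-1})$ satisfies $\Sigma\preceq\Gamma_m(\tilde g)$. The operator norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks. So
$$\|\Sigma\|\le\lceil m/H\rceil\,\|\Gamma_H(\tilde g)\|\le\lceil m/H\rceil\,J\,(1+2H\sqrt{\bar\rho})=o(NJ).$$
If $\mu$ is the mean of this vector, then
$$\operatorname{Var}(V)=2\operatorname{tr}\Sigma^2+4\mu^T\Sigma\mu\le4\|\Sigma\|\,\mathrm EV=o(N^2J^2).$$
Chebyshev's inequality gives (15). $\square$

## D Proof of Proposition 3

We first compare covariance matrices. Let $g\in\mathcal R_A$ and $v\in\mathbb R^M$. Using $|\hat v|^2\le M\|v\|^2$ and (3),
$$\int_0^{\omega_*}|\hat v|^2g\le MA^2\omega_*^{1/A}g(1)\|v\|^2,\qquad\int_{1/(2M)}^1|\hat v|^2g\ge\tfrac12(2M)^{-A}g(1)\|v\|^2. \tag{16}$$
By the choice of $\omega_*$, the first integral is at most $1/A$ times the second. So if $g,g'\in\mathcal R_A$ agree to within a factor $e^{2/A}$ on $[\omega_*,1]$, then
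$$e^{-3/A}\Gamma_M(g')\preceq\Gamma_M(g)\preceq e^{3/A}\Gamma_M(g'). \tag{17}$$

Increase $A$, if necessary, so that $e^{-6/A}(1+\epsilon)>1+\epsilon/2$. Put $g=cNf/\delta^2$, where $c\ge1$ is chosen so that $R=R_{P,F}(g)$ satisfies $\frac N2\log(1+R)=(1+\epsilon)\ell$. This is possible because $R$ decreases continuously to zero as $c$ grows. Then $2\ell/N\le R\le e^{4\ell}$.

The identity filter gives $R\ge1/\int g\ge1/\{A^2g(1)\}$, and (16) gives $R\le2(2M)^A/g(1)$. It follows that $|\log g(1)|=O(\ell)$.

By (17), there are $g_0\in\mathcal G_{A,M}$ and an integer $i=O(\ell)$ such that $g''=e^{i/A}g_0$ satisfies
$$\Gamma_M(g)\preceq\Gamma_M(g'')\preceq e^{6/A}\Gamma_M(g).$$
Hence $R_{P,F}(g'')\ge e^{-6/A}R$. Apply Proposition 2 to $g''$. It provides a candidate whose statistic exceeds $(1+\epsilon/2)\ell$ with probability tending to one. By (C1), the multiplier of this candidate in (6) is $e^{o(\ell)}$. Therefore $\mathbb Q(\mathsf p\le\alpha)\to1$. $\square$

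## E Proofs for Section 5

Both lower bounds use the following standard argument.

**Lemma 1.** *Let $\mathbb P_1=\mathcal N(\mu,\Sigma_1)$ and $\mathbb P_0=\mathcal N(0,\Sigma_0)$ be non-degenerate, with $\Sigma_1\preceq4\Sigma_0$. Let $Y=d\mathbb P_1/d\mathbb P_0$, and suppose that $\ell\to\infty$ and $K:=\mathrm E_1\log Y\le(1-\epsilon+o(1))\ell$. Then*
$$\mathbb P_1\{\log Y\le(1-\epsilon/2)\ell\}\to1. \tag{18}$$
*Consequently, any events with $\mathbb P_0$-probability at most $e^{-\ell}$ have $\mathbb P_1$-probability tending to zero.*

**Proof.** Let $\lambda_i\in(0,4]$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Then
$$2K=\sum_i(\lambda_i-1-\log\lambda_i)+\mu^T\Sigma_0^{-1}\mu,$$
$$\operatorname{Var}_1(\log Y)=\frac12\sum_i(\lambda_i-1)^2+\mu^T\Sigma_0^{-1}\Sigma_1\Sigma_0^{-1}\mu .$$
On $(0,4]$ we have $(\lambda-1)^2\le8(\lambda-1-\log\lambda)$. So the variance is at most $8K$, and Chebyshev's inequality gives (18). For any event $E$ it follows that $\mathbb P_1(E)\le e^{(1-\epsilon/2)\ell}\,\mathbb P_0(E)+o(1)$. $\square$

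**Proof of Theorem 2.**

(i) Put $q=\delta^2/M$ and $\Gamma=\Gamma_M(f)$. Take $\mathbb P_1=\mathbb Q$ and $\mathbb P_0=\mathcal N(0,\Gamma+qI)$, which is the quiet law in the statement. Let $e_0$ be the coordinate vector at the change. Then
$$2K=\operatorname{tr}h(\Gamma)+\delta^2e_0^T(\Gamma+qI)^{-1}e_0,\qquad h(\lambda)=\log\Big(1+\frac q\lambda\Big)-\frac q{\lambda+q}.$$

The function $h$ is convex, as $h'(\lambda)=-q^2/\{\lambda(\lambda+q)^2\}$ is increasing. If $v_1,\dots,v_M$ are orthonormal eigenvectors of $\Gamma$, the eigenvalues are $\int|\hat v_i|^2f$, and $\sum_i|\hat v_i|^2=M$. Jensen's inequality gives $\operatorname{tr}h(\Gamma)\le M\int h(f)$.

By the Cauchy–Schwarz inequality,
$$e_0^T(\Gamma+qI)^{-1}e_0=\max_{v\ne0}\frac{(e_0^Tv)^2}{\int|\hat v|^2(f+q)}\le\int\frac1{f+q}.$$
Since $\delta^2=Mq$, adding the two bounds gives $2K\le M\int\log(1+q/f)=2\mathcal K(M)$. Now apply Lemma 1.

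(ii) Choose $L\le D$ with $L\to\infty$, $L=o(N)$ and $L\ell/N\to\infty$. For $g=Nf/\delta^2$ we have $C=2\mathcal K(N)/N\ge2\ell/N$, so $LC\to\infty$. Proposition 1 gives
$$\frac N2\log\{1+R_{L,L}(g)\}\ge(1-o(1))\mathcal K(N).$$
Apply Proposition 3 with $P=F=L$ and with $\epsilon/2$ in place of $\epsilon$.

Reversing time preserves the law of $x$, the set of quiet laws and the statistic $\mathsf p$. So $N$ and $D$ may be exchanged. $\square$

**Proof of (8) and (9).**

Let $s$ be the first column of $S$. The matrix $SS^T-ss^T$ is block diagonal, with blocks $0$ and $S_{D-1}S_{D-1}^T$. The left side of (8) equals $1+s^T(I+SS^T-ss^T)^{-1}s$, which is $\Lambda_D$ by the matrix determinant lemma.

The right side of (8) equals $1/[(I+S^TS)^{-1}]_{00}$. Deleting the first row and column of $S^TS$ leaves $S_{D-1}^TS_{D-1}$. So this is also $\Lambda_D$, by Cramer's rule.

For independent noise all $a_j=1$. In terms of the partial sums $\bar B_j=B_0+\dots+B_j$, the right side of (8) is the minimum of
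$$1+\sum_{j=1}^D(\bar B_j-\bar B_{j-1})^2+\gamma^2\sum_{j=0}^D\bar B_j^2$$
subject to $\bar B_0=1$. With the convention $\bar B_{D+1}=\bar B_D$, the normal equations are $\bar B_{j-1}+\bar B_{j+1}=(2+\gamma^2)\bar B_j$ for $1\le j\le D$. Their solution is
$$\bar B_j=\frac{\cosh\{\kappa(D+1/2-j)\}}{\cosh\{\kappa(D+1/2)\}}.$$
The minimum is $2+\gamma^2-\bar B_1$, which equals (9). $\square$

**Proof of Theorem 3(ii).**

Choose $P=o(N)$ with $P/(D+1)\to\infty$. Let $\chi_j$ equal one for $j\le D$, fall linearly to zero at $j=P$, and vanish afterwards. Let $v$ attain the maximum in (8). With $a_j=0$ for $j<0$, define
$$w_j=\sum_{i=0}^Dv_i\,a_{j+i}\,\chi_{j+i}.$$
This filter is supported on $[-D,P]$, and $\gamma w_{-k}=(S^Tv)_k$ for $0\le k\le D$.

Since $a_j=\theta a_{j-1}$ for $j\ge2$,
$$\psi(z)\sum_ja_j\chi_jz^j=1-E(z),\qquad E(z)=\frac1{1-\phi z}\sum_{j=D+1}^P\frac{a_jz^j}{P-D}.$$
For $j\ge1$ we have $0\le a_j\le1-\phi$, so $\int|E(e^{i\pi\omega})|^2\le1/(P-D)$.

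Here $g=Nf/\delta^2=|\psi|^2/\gamma^2$. The function $\sum_iv_iz^{-i}$ has only non-positive powers of $z$, and its product with $E$ has only positive powers, so the two are orthogonal. Also $|\hat v|^2\le(D+1)\|v\|^2$. Therefore
$$\gamma^2\int|\hat w|^2g\le\|v\|^2\Big(1+\frac{D+1}{P-D}\Big).$$
By (8), $R_{P,D}(g)\ge(1-o(1))(\Lambda_D-1)$. Since $f\in\mathcal R_2$, Proposition 3 applies with $\epsilon/2$ in place of $\epsilon$. $\square$

**Proof of Theorem 3(i).**

Write $\Lambda=\Lambda_D$. Let $B$ attain the minimum in (8), and identify it with the polynomial $B(z)=1-\sum_{j=1}^Db_jz^j$. We use it to build a stationary process that imitates the change.

*Step 1: $b_j\ge0$ and $\sum_jb_j\le1$.* Write $\psi(z)=1-\sum_{j\ge1}p_jz^j$. The coefficients $p_j=(\theta-\phi)\phi^{j-1}$ are non-negative and non-increasing, with sum at most one. Let $\Psi$ be the lower-triangular Toeplitz matrix of $\psi$ of size $D+1$. Then $S=\gamma\Psi^{-1}$, and $G:=(S^TS)^{-1}=\gamma^{-2}\Psi\Psi^T$.

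For $h\ge1$,
$$(\Psi\Psi^T)_{i,i+h}=-p_h+\sum_{k=1}^ip_kp_{k+h}\le0 .$$
The entries of $\Psi^T\mathbf 1$ are non-negative and non-decreasing, so $\Psi\Psi^T\mathbf 1\ge0$ entrywise. Thus $I+G$ has non-positive off-diagonal entries and row sums of at least one. Its inverse $U$ therefore has non-negative entries and row sums of at most one.

Now $(I+S^TS)^{-1}=I-U$, and $B$ is proportional to the first column of this symmetric matrix. So $b_j=U_{0j}/(1-U_{00})$, which proves the claim. Together with (8), it gives
$$\|b\|^2\le\min(1,\Lambda-1)\le2\log\Lambda. \tag{19}$$

*Step 2: damping.* Choose $H=o(N)$ with $H/(D+1)\to\infty$. Put $r=e^{-1/H}$ and $\tilde B(z)=B(rz)$. By Step 1,
$$\frac1{2H}\le|\tilde B(z)|\le2\qquad\text{for }|z|\le1. \tag{20}$$

The vector $S\tilde B$ consists of the first $D+1$ coefficients of
$$\frac{\gamma B(rz)}{\psi(z)}=\frac{\gamma B(rz)}{\psi(rz)}\cdot\frac{1-\theta rz}{1-\theta z}\cdot\frac{1-\phi z}{1-\phi rz}.$$
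The corresponding coefficients of the first factor are $r^j(SB)_j$. Each of the other two factors has constant term one, and all its remaining coefficients are at most $1/H$ in absolute value. By Young's inequality, $\|S\tilde B\|\le(1+D/H)^2\|SB\|$.

Put $\tilde\Lambda=\|\tilde B\|^2+\|S\tilde B\|^2\ge1$. Then $\tilde\Lambda-1\le(1+o(1))(\Lambda-1)$, so
$$\log\tilde\Lambda\le(1+o(1))\log\Lambda. \tag{21}$$

*Step 3: a determinant bound.* For $|z|<1$ we have $|B(z)-1|<1$. So $\log B(z)=\sum_{k\ge1}c_kz^k$ is defined there, and $|\arg B(z)|\le\frac\pi2|B(z)-1|$. Parseval's identity, on circles of radius tending to one, gives $\sum_kc_k^2\le\frac{\pi^2}2\|b\|^2$.

We use the strong Szegő theorem in the following form (Simon, 2005, Chapter 6). Suppose a real polynomial $\tilde B$ has no zeros in the closed unit disc and $\log\tilde B(z)=\sum_{k\ge1}\tilde c_kz^k$. Then $\log\det\Gamma_M(|\tilde B|^{-2})$ is non-decreasing in $M$, with limit $\sum_kk\tilde c_k^2$.

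Here $\tilde c_k=r^kc_k$ and $kr^{2k}\le H/(2e)$. With (19), this gives
$$\log\det\Gamma_M(|\tilde B|^{-2})\le H\|b\|^2\le2H\log\Lambda. \tag{22}$$

*Step 4: the two laws.* Generate the data from a sequence $u$ by
$$d_t=\sigma\Big(u_t-\sum_{j\ge1}p_ju_{t-j}\Big).$$
Under $\mathbb P_1$, the $u_t$ are independent Gaussians with unit variance and mean $(\delta/\sigma)a_t$, where $a_t=0$ for $t<0$. The window then has law $\mathbb Q$. Under $\mathbb P_0$, $u$ is the stationary Gaussian autoregression with polynomial $\tilde B$ and innovation variance $\tilde\Lambda$. The window is then quiet.

The window is a function of the vector $(u_*,u_{-N},\dots,u_D)$, where
$$u_*=(1-\phi^2)^{1/2}\sum_{j\ge1}\phi^{j-1}u_{-N-j}.$$
It suffices to apply Lemma 1 to this vector. Its $M+1$ coordinates are orthonormal linear functionals of $u$. So $\Sigma_1=I$, and $\Sigma_0$ is a compression of the covariance operator with symbol $\tilde\Lambda/|\tilde B|^2$. By (20),
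$$\tfrac14I\preceq\Sigma_0\preceq4H^2\tilde\Lambda\,I .$$

We bound the three terms of the divergence. The conditional variance of $u_*$ given the other coordinates is at most $4H^2\tilde\Lambda$, so (22) gives
$$\log\det\Sigma_0\le(M+1)\log\tilde\Lambda+2H\log\Lambda+2\log(2H).$$
The inverse of a compression is at most the compression of the inverse, so
$$\operatorname{tr}\Sigma_0^{-1}\le M\|\tilde B\|^2/\tilde\Lambda+4 .$$
The mean $\mu$ vanishes except at $u_0,\dots,u_D$, where it is $\pm\sqrt N$ times the first column of $S$. Eventually $N\ge D$. The conditional law of each of these coordinates, given the earlier ones, is then that of the autoregression. Hence
$$\mu^T\Sigma_0^{-1}\mu=N\|S\tilde B\|^2/\tilde\Lambda .$$

The last two displays sum to at most $M+4$. Therefore
$$2K=\log\det\Sigma_0+\operatorname{tr}\Sigma_0^{-1}-(M+1)+\mu^T\Sigma_0^{-1}\mu\le(M+1)\log\tilde\Lambda+2H\log\Lambda+2\log(2H)+3 .$$
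By (21) and (C1), $K\le(1+o(1))\mathcal K(N,D)+o(\ell)$. Lemma 1 completes the proof. $\square$

## F Proofs for Section 6

**Proof of Corollary 1.**

For any valid rule, the event of stopping by time $\tau+D$ is a level-$\alpha$ test on the window (1). Conversely, $T\le\tau+D$ whenever this window has $\mathsf p\le\alpha/\{M(M+1)\}$. Under (C1) this smaller level changes $\ell$ only by a factor $1+o(1)$.

(i) Take $D\sim2c\sigma^2\ell/\delta^2$ for a fixed $c>0$. Since $N$ is of order at least $\ell^2$, we have $D=o(N)$. By (9),
$$\log\Lambda_D=\int_{D+1/2}^{D+3/2}\kappa\tanh(\kappa s)\,ds,$$
and $\kappa\sim\gamma$. This proves (10), and gives $\mathcal K(N,D)/\ell\to\tanh(c\varrho)/\varrho$, read as $c$ if $\varrho=0$. The limit is strictly increasing in $c$, and equals one at $c=\operatorname{artanh}(\varrho)/\varrho$. Apply Theorem 3.

(ii) Put $N^*=4\sigma^2\ell^2/\delta^2$, so that $N\sim\varrho^{-2}N^*$. By (7), $\mathcal K(cN^*)\sim\sqrt c\,\ell$ for each fixed $c>0$. For the lower bound we may assume $\epsilon<1-\varrho^{-2}$, and apply Theorem 2(i) with $M\sim(1-\epsilon)N^*$. For the upper bound apply Theorem 2(ii), with $N$ and $D$ exchanged, to $D=\lfloor(1+\epsilon)N^*\rfloor$. $\square$

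**Proof of Corollary 2.**

There are at most $n$ intervals of each length, so honesty follows from a union bound. Under (C1), the level used for a window of length $M$ is $e^{-(1+o(1))\log n}$. This gives (i).

For (ii), take the laws $\mathbb P_0$ and $\mathbb P_1$ from the proof of the relevant lower bound. Divide the series into $k=\lfloor n/M\rfloor=n^{1-o(1)}$ independent windows, and set any remaining differences to zero. Let $\Pi_0$ give every window the law $\mathbb P_0$. Let $\Pi_i$ be the same, except that window $i$ has law $\mathbb P_1$.

The likelihood ratios $Y_i=d\Pi_i/d\Pi_0$ are independent and identically distributed under $\Pi_0$. Put $Y_i'=Y_i\,\mathbb 1\{Y_i\le n^{1-\epsilon/2}\}$. By (18), $\mathrm E_0Y_i'\to1$, so $\mathrm E_0|Y_i-Y_i'|\to0$. Also
$$\operatorname{Var}_0\Big(\frac1k\sum_iY_i'\Big)\le\frac{n^{1-\epsilon/2}}k\to0 .$$
Hence $k^{-1}\sum_iY_i\to1$ in $L^1(\Pi_0)$. That is, the total variation distance between $k^{-1}\sum_i\Pi_i$ and $\Pi_0$ tends to zero.

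Under $\Pi_0$ every interval lying within a window is quiet. An honest procedure reports such an interval with probability at most $\alpha$. So, for some $i$, it reports such an interval with $\Pi_i$-probability at most $\alpha+o(1)$. $\square$
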